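# Sharp Width Exponents for Linearizing Deep ReLU Critics in Fixed Input Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for reinforcement learning with ReLU critics usually replace the critic by its linearization at initialization. Wang and Boyle put the error of this step at $m^{-H/4}$ for width $m$ and $H$ hidden layers. The established bounds are $m^{-1/4}$ for one hidden layer and $m^{-1/6}$ for several. We determine the worst-case error over a ball of weights, up to logarithmic factors. Our setting is a bias-free network of any fixed depth, with Gaussian initialization, fixed output signs, and inputs uniform on the sphere in fixed dimension $d\ge3$. For a ball of fixed radius, the root-mean-square error has order $m^{-d/(2d+4)}$ at every depth. If the first of at least two hidden layers is frozen, it has order $m^{-1/2}$ for $d\ge4$ and $m^{-9/22}$ for $d=3$. Further layers never improve these exponents. We obtain matching bounds in every $L^p$ norm with $1\le p<\infty$, for radii from $1$ to $m^{1/2-\epsilon}$. For projected temporal-difference learning with independent samples and a bounded stationary density, the width term in the mean-square error falls to $m^{-d/(d+2)}$, and to $m^{-1}$ with a frozen first layer and $d\ge4$.

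## I. Introduction

Constrained reinforcement learning (RL) relies on a critic to decide whether a policy is safe. The quadrotor tracker of Wang and Boyle [1] uses a critic with $H$ hidden ReLU layers of width $m$, extending the shallow analysis of CRPO [2]. Its convergence rates (Proposition 4 and Theorem 2 of [1]) rest on the estimate that such a network stays within $m^{-H/4}$ of its linearization. If this were true, every added layer would improve the exponent of the width.

Two questions follow. What is the true order of the linearization error? How much of the proposed gain from depth is possible?

Let the weights move a distance $R$ from their initialization, and put $\omega=R/\sqrt m$. Under the assumptions of Section III, we show that the worst-case $L^p$ error is $R\omega^{\beta(p)}$ up to logarithms. According to whether the first layer is trained or frozen, the exponent is

$$
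\begin{aligned}
\beta_{\rm full}(p)&=\min\Big\{\frac d{d+2},\ \frac13+\frac{2(d-1)}{3p}\Big\},\\
\beta_{\rm frozen}(p)&=\min\Big\{1,\ \frac{d+2+4(d-1)/p}{d+8},\ \frac13+\frac{2(d-1)}{3p}\Big\}.
\end{aligned}\tag{1}
$$

Neither depends on $H$. Our contributions are the following.

1) **Lower bounds.** Explicit perturbations attain every branch of (1). With all layers trained, the worst case in mean square comes from reversing very short weight vectors in the first layer.

2) **Upper bounds.** We prove matching bounds, uniformly over the ball, for both the network and its Jacobian (*Theorem 1*).

3) **Policy evaluation.** We derive smaller width terms for temporal-difference (TD) learning under a bounded stationary density (*Theorem 2*).

**Table I.** Linearization error over a ball of fixed radius, omitting logarithms.

| Work | Network | Norm | Rate |
|---|---|---|---|
| [1] | ReLU, depth $H$ | unspecified | $m^{-H/4}$ (claimed) |
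| [3] | ReLU, $H=1$ | $L^2$ | $O(m^{-1/4})$ |
| [4]–[6] | deep ReLU | pointwise | $O(m^{-1/6})$ |
| [7] | deep, smooth activation | pointwise | $O(m^{-1/2})$ |
| This paper | ReLU, $H\ge1$, $d\ge3$ | $L^2$ | $\Theta(m^{-d/(2d+4)})$ |
| This paper | ReLU, $H\ge2$, first layer frozen, $d\ge4$ | $L^2$ | $\Theta(m^{-1/2})$ |

## II. Motivation and Related Work

### A. Linearization of Wide Networks

Cai et al. [3, Lemma 5.1] bound the root-mean-square error for one hidden layer by $R^{3/2}m^{-1/4}$. For deep ReLU networks, the perturbation analysis of [4], [5] gives $R^{4/3}m^{-1/6}$ at a given input. The recent work [6] makes such estimates uniform in the input and bounds the $L^2$ error by the supremum norm. Smooth activations allow the rate $m^{-1/2}$ through a Hessian bound [7], which is unavailable for ReLU. Results such as [8] concern a training trajectory rather than a whole ball.

The estimate in [1] specifies neither an initialization nor a norm, so we follow the setting of [3], which it cites for this step. In particular, we center its weight bound at the initialization. With bounded weights centered at zero, a critic with $H\ge2$ would itself tend to zero as $m$ grows.

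### B. Neural Temporal-Difference Learning

The width term in the mean-square error is $m^{-1/4}$ for the shallow critic of [3]. It is $m^{-1/6}$ in the deep ReLU Q-learning analysis of [9], which needs no density assumption. Tian et al. [10] obtain $m^{-1/2}$ for smooth activations. Our TD argument is the usual descent argument of [11], [3], [10], with a new estimate for its remainder.

### C. Level Sets of Gaussian Fields

The error comes from neurons whose pre-activations are close to zero. We control these level sets by Berman's method of local nondeterminism [12], developed for spherical fields in [13], and by Busemann's intersection inequality [14]. We use the latter in its functional form (see [15]). If $\mathcal R\phi(v)$ is the average of $\phi\ge0$ over the great sphere $v^\perp$, then

$$\|\mathcal R\phi\|_{L^d(\mathbb S^{d-1})}\le C_d\|\phi\|_{L^{d/(d-1)}(\mathbb S^{d-1})}.\tag{2}$$

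The worst subset of neurons is handled by Maurey's sampling method [16]; related suprema appear in [17]. The use of sparse submatrices to pass between layers comes from [4].

## III. Problem Formulation

### A. Critic Model

A state-action pair is a point $x$ of the unit sphere $\mathbb S\subset\mathbb R^d$, which carries the uniform probability measure $\nu$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_p$ for the norm of $L^p(\nu)$. The conjugate exponent of $p$ is $p'$. With $\sigma(t)=\max(t,0)$, the initial critic is

$$h_0=x,\qquad z_l=W_lh_{l-1}\in\mathbb R^m,\qquad h_l=m^{-1/2}\sigma(z_l),\qquad f=b\cdot h_H .$$

Its *gates* are $D_l=\operatorname{diag}\mathbf 1\{z_l>0\}$, and $W_{l,i}$ is row $i$ of $W_l$.

A superscript $\Delta$ refers to the network with weights $W_l+\Delta_l$, and $|\Delta|^2$ is the sum of the squares of all entries of $\Delta$. Back-propagation gives the derivative in a direction $V$:

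$$
\dot z_l^\Delta[V]=V_lh^\Delta_{l-1}+m^{-1/2}(W_l+\Delta_l)D^\Delta_{l-1}\dot z^\Delta_{l-1}[V],\qquad
\dot f^\Delta[V]=m^{-1/2}\,b\cdot D_H^\Delta\dot z_H^\Delta[V].
$$

The second term of $\dot z_l^\Delta$ is absent for $l=1$.

### B. Linearization Error

In the *full* case, let $B=\{|\Delta|\le R\}$. In the *frozen* case, $H\ge2$ and $B=\{|\Delta|\le R,\ \Delta_1=0\}$. The linearization error and the Jacobian drift are

$$
\mathcal L_p=\sup_{\Delta\in B}\|f^\Delta-f-\dot f[\Delta]\|_p,\qquad
\mathcal D_p=\sup_{\Delta,V\in B}\|\dot f^\Delta[V]-\dot f[V]\|_p .
$$

*Assumption 1*: The entries of the $W_l$ are standard Gaussian, those of $b$ are uniform signs, and all are independent.

*Assumption 2*: The numbers $d\ge3$, $H\ge1$, $p\in[1,\infty)$ and $\epsilon>0$ are fixed, $m$ is sufficiently large, and $1\le R\le m^{1/2-\epsilon}$. Thus $m^{-1/2}\le\omega\le m^{-\epsilon}$.

*Proposition 1*: $\mathcal L_p\le\mathcal D_p$.

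*Proof*: At each input, $z_l^{t\Delta}$ is continuous and piecewise polynomial in $t$. Its derivative is $\dot z_l^{t\Delta}[\Delta]$ at all but finitely many $t$. Hence

$$f^\Delta-f-\dot f[\Delta]=\int_0^1\big(\dot f^{t\Delta}[\Delta]-\dot f[\Delta]\big)\,dt,\tag{3}$$

and Minkowski's inequality applies. ∎

### C. Conventions and Initial Estimates

Put $\lambda=\log m$. Positive constants $c,C$ depend only on $d,H,p,\epsilon$, and $X\lesssim Y$ means $X\le\lambda^CY$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\lambda^2}$.

With probability $1-Ce^{-cm}$, every $\|W_l\|\le3\sqrt m$. By induction, $h_l$ is then $C$-Lipschitz, and for all $x$, $V$ and $\Delta\in B$,

$$|h_l^\Delta|\le C,\qquad |\dot z_l^\Delta[V]|\le C|V|,\qquad |h_l^\Delta-h_l|\le C\omega.\tag{4}$$

When conditioning on some layers, we use these bounds only for those layers.

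Suppose a property holds w.o.p. at each fixed $x$. By Fubini's theorem and Markov's inequality, w.o.p. it holds outside a set of inputs of measure $e^{-c\lambda^2}$. We use $O(\lambda)$ such properties and call $x$ *typical* if it has them all. The functions we estimate are bounded by $m^C$, so atypical inputs contribute $o(1/m)$ to their norms.

For $j<l$, define

$$M_{l,j}=m^{-(l-j)/2}W_lD_{l-1}W_{l-1}\cdots D_{j+1}W_{j+1}.$$

The back-propagated weights are $u_H=b$ and $u_j=M_{H,j}^{\rm T}D_Hb$.

*Lemma 1*: Fix $x\in\mathbb S$ and $\rho\ge m^{-1/2}$. W.o.p. the following hold in every layer.

(a) $|h_l|\ge c$, $|f|\le C\lambda$ and $|u_l|_\infty\le C\lambda$.

(b) At most $Cm\rho$ indices satisfy $|z_{l,i}|\le\rho$.

(c) For all $n\le m$, every $n\times n$ submatrix of $M_{l,j}$ has norm at most $C\lambda\sqrt{n/m}$.

(d) For a fixed $x_0\in\mathbb S$ with $|x-x_0|\le\rho$, we have $|z_l(x)-z_l(x_0)|_\infty\le C\lambda\rho$, and at most $C\lambda\rho m$ gates differ at $x$ and $x_0$.

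*Proof*: Given the earlier layers, the $z_{l,i}$ are independent $N(0,|h_{l-1}|^2)$ variables. Concentration gives $|h_l|\ge c$, and Chernoff's bound then gives (b). The value $f$ and each entry of $u_l$ are inner products of $b$ with vectors of norm at most $C$ that are independent of $b$. Hoeffding's inequality completes (a).

For fixed unit vectors $v,v'$, the variable $v'\cdot M_{l,j}v$ is conditionally centered Gaussian with variance at most $C/m$. A union bound over the $e^{Cn\lambda}$ pairs from $1/4$-nets of $n$-sparse unit vectors gives (c).

The first claim of (d) is a Gaussian tail bound. A differing gate then has $|z_{l,i}(x_0)|\le C\lambda\rho$, so (b) gives the second. ∎

## IV. Reduction to Neurons Near Threshold

This section bounds the Jacobian drift by the functions

$$\Psi_l(a)(x)=\sum_{i=1}^m a_i\mathbf 1\{|z_{l,i}(x)|\le a_i\},\qquad a\in\mathbb R_+^m .$$

It is essential that $a$ does not depend on $x$. An input-dependent choice would only return the pointwise rate $m^{-1/6}$.

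### A. An Input-Independent Envelope

*Lemma 2*: W.o.p., for all $l$ and $V$,

$$\sum_i\sup_x\dot z_{l,i}[V](x)^2\le C\lambda|V|^2.$$

*Proof*: The terms $V_{l,i}\cdot h_{l-1}$ contribute at most $C|V|^2$. For $l\ge2$ the remaining term is $W_{l,i}\cdot J(x)V$, where $J(x)V=m^{-1/2}D_{l-1}\dot z_{l-1}[V]$.

Condition on the layers before $l$. Wherever the preceding gates are constant, a layer's pre-activations are $m$ linear forms in $x$. These produce at most $(m+1)^d$ gate patterns by Sauer's lemma, so there are at most $m^C$ patterns in all. For each pattern, $J(x)$ is a combination $\sum_{k\le d}x_kJ^{(k)}$ with $\|J^{(k)}\|\le C/\sqrt m$. Collect these matrices in a family $\mathcal J$. Then

$$\sup_x|W_{l,i}\cdot J(x)V|\le\sqrt d\,\max_{J\in\mathcal J}|W_{l,i}\cdot JV|.$$

Fix $J_1,\dots,J_m\in\mathcal J$ and a unit vector $\alpha\in\mathbb R^m$. The Gaussian vector $\sum_i\alpha_iJ_i^{\rm T}W_{l,i}$ has covariance of norm at most $C/m$. The trace is at most $C$, because each $J_i$ has $m$ rows. Its length therefore exceeds $C+Cs/\sqrt m$ with probability at most $e^{-s^2/2}$.

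Take $s=C\sqrt{m\lambda}$ and a union bound over $\mathcal J^m$ and a $1/2$-net of vectors $\alpha$. Every matrix with rows $W_{l,i}^{\rm T}J_i$ then has norm at most $C\sqrt\lambda$. Choose each $J_i$ to attain the maximum above. ∎

### B. Propagation of Gate Changes

Let $s_l=(D_l^\Delta-D_l)\dot z_l^\Delta[V]$, and let $N_1(x)$ count the first-layer gates changed by $\Delta$.

*Proposition 2*: W.o.p., for all $\Delta,V\in B$ there is $a\in\mathbb R_+^m$ with $|a|\le C\lambda R$ such that, at every typical input,

$$
\big|\dot f^\Delta[V]-\dot f[V]-m^{-1/2}u_1\cdot s_1\big|\lesssim R\omega+m^{-1/2}\Big(\omega N_1+\sum_{l\ge2}\Psi_l(a)\Big),\tag{5}
$$

$$|s_1|_1+\omega N_1\le\Psi_1(a).\tag{6}$$

*Proof*: Let $\tau=C_0\lambda\omega$ with $C_0$ large, and set

$$a_i=\tau+\sum_l\sup_x\big(|\dot z_{l,i}[\Delta]|+|\dot z_{l,i}[V]|\big).$$

*Lemma 2* gives $|a|\le C\lambda R$. Fix a typical $x$. Let $N$ be the largest number of gates in one layer changed by any $t\Delta$ with $0\le t\le1$. Put $n=\max(N,\lceil R^2\rceil)\le m$.

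For $U\in\{\Delta,V\}$, write $r_l=\dot z_l^{t\Delta}[U]-\dot z_l[U]$, and let $s_l'$ be $s_l$ formed with $(t\Delta,U)$. Then $r_1=0$, and (4) gives

$$r_{l+1}=m^{-1/2}W_{l+1}(D_lr_l+s'_l)+O(R\omega),$$

with the error measured in Euclidean norm. Hence

$$r_l=\sum_{j<l}M_{l,j}s'_j+O(R\omega).\tag{7}$$

Each $s_j'$ is $n$-sparse and has length at most $CR$. By *Lemma 1*(c) and $R\le\sqrt n$, any $n$ coordinates of $r_l$ have Euclidean length at most $\tau\sqrt n/2$. Their $\ell^1$ norm is thus at most $\tau n/2$. Integrating in $t$ with $U=\Delta$ gives the same bound for $\bar r_l=z_l^{t\Delta}-z_l-t\dot z_l[\Delta]$.

Let $T$ be the set of gates in layer $l$ changed by $t\Delta$. For $i\in T$ we have $|z_{l,i}|\le|\dot z_{l,i}[\Delta]|+|\bar r_{l,i}|$. So either $|z_{l,i}|\le a_i$ or $|\bar r_{l,i}|\ge\tau+|\dot z_{l,i}[V]|$. It follows that

$$\sum_{i\in T}\big(\tau+|\dot z_{l,i}[V]|\big)\le\Psi_l(a)+\sum_{i\in T}|\bar r_{l,i}|\le\Psi_l(a)+\frac{\tau n}2.\tag{8}$$

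Since $r_1=\bar r_1=0$, the first inequality proves (6).

If $n=N$ and $N$ is attained in a layer $l\ge2$, then (8) gives $\tau n\le2\Psi_l(a)$. If $N$ is attained in the first layer, then $N=N_1$, because $z_1^{t\Delta}$ is affine in $t$. In all cases,

$$\tau n\le2\tau R^2+\tau N_1+2\sum_{l\ge2}\Psi_l(a).$$

Now take $t=1$ and $U=V$. By (8) and the bound on $r_l$, we have $|s_l|_1\le\Psi_l(a)+\tau n$. By (7),

$$\dot f^\Delta[V]-\dot f[V]=m^{-1/2}\sum_lu_l\cdot s_l+O(R\omega).$$

The bound $|u_l|_\infty\le C\lambda$ now gives (5). ∎

### C. Selecting the Worst Neurons

*Lemma 3*: Let $1<p<\infty$ and $q\ge1$. Let $X_1,\dots,X_m$ be independent, identically distributed random functions from $\mathbb S$ to $[0,1]$. Suppose $\mathbb E\langle X_1,\phi\rangle^q\le\varsigma^q$ whenever $\phi\ge0$ and $\|\phi\|_{p'}\le1$. For each $k\le m$, with probability at least $1-m^{-3}$,

$$\max_{\#S\le k}\Big\|\sum_{i\in S}X_i\Big\|_p\le C\big(k\varsigma(m/k)^{1/q}+\lambda\sqrt k\big),$$

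where $C$ depends only on $p$.

*Proof*: It suffices to treat $\#S=k$. Put $t=\varsigma(m/k)^{1/q}$ and $\ell=\lceil\sqrt k\rceil$. For an index tuple $I=(i_1,\dots,i_\ell)$, define

$$F_I=\frac k\ell\Big(1+\sum_jX_{i_j}\Big),\qquad\phi_I=(F_I/\|F_I\|_p)^{p-1}.$$

Then $\|\phi_I\|_{p'}=1$. Given the functions indexed by $I$, the variables $(\langle X_i,\phi_I\rangle-t)_+$ with $i\notin I$ are independent and lie in $[0,1]$. Their means are at most $\varsigma^q/t^{q-1}=kt/m$, so the exponential of their sum has mean at most $e^{2kt}$. By Markov's inequality and a union bound over $m^\ell$ tuples, with probability $1-m^{-3}$,

$$\sum_{i\in S}\langle X_i,\phi_I\rangle\le M:=\ell+3kt+(\ell+3)\lambda\qquad\text{for all }I,S.$$

Fix such an outcome and a set $S$. Draw the entries of $I$ independently and uniformly from $S$. Then $\bar F:=\mathbb E_IF_I=k/\ell+\sum_{i\in S}X_i$.

For a sum $Z$ of independent $[0,1]$ variables and fixed $s>0$, the moment $\mathbb E(1+Z)^s$ is within constant factors of $(1+\mathbb EZ)^s$. The upper bound follows from Chernoff's inequality and the lower bound from Chebyshev's. Applying this at each input, together with Jensen's inequality, gives

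$$c\|\bar F\|_p^p\le\mathbb E_I\langle\bar F,F_I^{p-1}\rangle\le(M+k/\ell)\,\mathbb E_I\|F_I\|_p^{p-1}\le C(M+k/\ell)\|\bar F\|_p^{p-1}.$$

Divide by $\|\bar F\|_p^{p-1}$. ∎

## V. Properties of the Linearized Critic

This section proves the upper bounds, constructs perturbations that attain them, and applies the result to TD learning.

### A. Upper Bounds

For $x_1,\dots,x_q\in\mathbb S$, let $G_l$ be the Gram matrix of the vectors $h_l(x_j)$, and let $\Sigma=\mathbb EG_1$. Put $\eta=\lambda^3/\sqrt m$.

*Lemma 4*: We have $\Sigma\succeq G_0/4$. If $q\le2\lambda$, then with probability at least $1-e^{-\lambda^3}$, $G_l+\eta^2I\succeq c\Sigma$ for all $l\ge1$.

*Proof*: Given the earlier layers, $G_l$ is an average of $m$ independent copies of $\xi\xi^{\rm T}$, where $\xi=\sigma(g)$ and $g\sim N(0,G_{l-1})$. The odd and even parts of $\sigma$ are orthogonal, so $\mathbb E\xi\xi^{\rm T}\succeq G_{l-1}/4$.

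Discard the summands with $|\xi|^2>C\lambda^2$. This gives a matrix $\tilde G\preceq G_l$ whose mean is within $1/m$ of $\mathbb E\xi\xi^{\rm T}$. For a unit vector $v$, Chernoff's lower-tail bound gives

$$\Pr\big(v^{\rm T}\tilde Gv<\tfrac12v^{\rm T}(\mathbb E\tilde G)v-\tfrac12\eta^2\big)\le e^{-cm\eta^2/\lambda^2}=e^{-c\lambda^4}.$$

An $m^{-2}$-net of unit vectors has at most $e^{C\lambda^2}$ points. A union bound therefore yields $G_l+\eta^2I\succeq\frac12\mathbb E\xi\xi^{\rm T}$. For $l=1$ this is the claim. For $l\ge2$ it implies $G_l+\eta^2I\succeq(G_{l-1}+\eta^2I)/9$. ∎

A first-layer pre-activation is determined by its values at $d$ linearly independent inputs. The next lemma shows that one ReLU layer removes this rigidity. Put $\varrho_1=1$ and $\varrho_j=\min_{i<j}\sqrt{1-(x_i\cdot x_j)^2}$.

*Lemma 5*: If $g\sim N(0,\Sigma)$, then $\operatorname{Var}(g_j\mid g_1,\dots,g_{j-1})\ge c\varrho_j^3/q^3$.

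*Proof*: At inner product $t$, the entry of $\Sigma$ is the arc-cosine kernel [18],

$$\frac t4+\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi}=\frac t4+\sum_{n\ge0}\alpha_nt^{2n}.$$

Its second derivative is $(2\pi)^{-1}(1-t^2)^{-1/2}$, so $\alpha_n\ge c(n+1)^{-5/2}$. For any coefficients $v_i$,

$$\operatorname{Var}\Big(g_j-\sum_{i<j}v_ig_i\Big)\ge\sum_n\alpha_n\Big|x_j^{\otimes2n}-\sum_{i<j}v_ix_i^{\otimes2n}\Big|^2.$$

Assume $\varrho_j>0$ and let $N=\lceil\varrho_j^{-2}\log(2q)\rceil$. Let $\zeta_i$ be the normalized component of $x_j^{\otimes N}$ orthogonal to $x_i^{\otimes N}$. For $2n\ge qN$, consider the unit tensor

$$\zeta_1\otimes\dots\otimes\zeta_{j-1}\otimes x_j^{\otimes(2n-(j-1)N)}.$$

It is orthogonal to every $x_i^{\otimes2n}$ with $i<j$. Its squared inner product with $x_j^{\otimes2n}$ is $\prod_{i<j}(1-(x_i\cdot x_j)^{2N})\ge1/2$. The variance is thus at least $\frac12\sum_{2n\ge qN}\alpha_n\ge c(qN)^{-3/2}\ge c\varrho_j^3/q^3$. ∎

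Put $p_0=2(d-1)/3$, which exceeds $1$.

*Proposition 3*: W.o.p. over the layers before $l$, the following hold for all $\delta\in[\eta,1]$ and $\phi\ge0$. Here $X=\mathbf 1\{|z_{l,1}|\le\delta\}$, and expectations are over $W_l$.

(i) If $\|\phi\|_{d'}\le1$, then $\mathbb E\langle X,\phi\rangle^d\le C\lambda\delta^d$.

(ii) If $l\ge2$, $q=\lceil\lambda\rceil$ and $\|\phi\|_{p_0'}\le1$, then $\mathbb E\langle X,\phi\rangle^q\le(\lambda^C\delta)^q$.

*Proof*: Let $q$ be $d$ or $\lceil\lambda\rceil$. Since $\mathbf 1\{|t|\le\delta\}\le e^{1/2-t^2/(2\delta^2)}$,

$$\mathbb E\langle X,\phi\rangle^q\le e^{q/2}\int\det(I+G_{l-1}/\delta^2)^{-1/2}\prod_j\phi(x_j)\,d\nu^{\otimes q}.\tag{9}$$

For $l\ge2$, w.o.p. the tuples at which *Lemma 4* fails for $G_{l-1}$ have measure at most $e^{-\lambda^3/2}$. By Hölder's inequality they contribute at most $e^{-c\lambda^3}\le\delta^q$. At the other tuples, $\delta\ge\eta$ lets us replace $G_{l-1}$ by $\Sigma$ or by $G_0$ at the cost of a factor $C^q$.

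(i) With $G_0$, the integral in (9) equals

$$\mathbb E_{w\sim N(0,I_d)}\Big(\int e^{-(w\cdot x)^2/(2\delta^2)}\phi(x)\,d\nu\Big)^d.\tag{10}$$

For $v\in\mathbb S$, let $T_t\phi(v)=\int_{|v\cdot x|\le t}\phi\,d\nu$. We claim that $\|T_t\phi\|_d\le C\min(t,1)$. This is immediate for $t\ge1/10$.

For smaller $t$, suppose $|v\cdot x|\le t$. Then a fraction at least $ct^{d-2}$ of the great sphere $x^\perp$ lies in the cap of radius $4t$ about $v$. That cap has measure at most $Ct^{d-1}$, and $\mathcal R$ is self-adjoint. So $T_t\phi(v)$ is at most $Ct$ times the average of $\mathcal R\phi$ over the cap. Averaging over caps contracts $L^d$, and (2) proves the claim.

Now use $e^{-y^2/2}=\int_0^\infty se^{-s^2/2}\mathbf 1\{|y|\le s\}\,ds$ and Minkowski's inequality, conditionally on $|w|$. This bounds (10) by $C\,\mathbb E\min(1,\delta/|w|)^d\le C\lambda\delta^d$.

(ii) A covariance determinant is the product of the successive conditional variances. *Lemma 5* therefore gives

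$$\det(I+\Sigma/\delta^2)^{-1/2}\le\prod_jCq^{3/2}\min(1,\delta\varrho_j^{-3/2}).$$

Given $x_1,\dots,x_{j-1}$, the set $\{x_j:\varrho_j\le t\}$ has measure at most $Cqt^{d-1}$. As $3p_0/2=d-1$,

$$\int\min(1,\delta\varrho_j^{-3/2})^{p_0}\,d\nu(x_j)\le Cq\lambda\delta^{p_0}.$$

Integrate (9) in the order $x_q,\dots,x_1$, applying Hölder's inequality each time. ∎

*Proposition 4*: With probability at least $1-m^{-2}$, all $a\in\mathbb R_+^m$ with $|a|\le A:=\lambda^3R$ satisfy

$$m^{-1/2}\|\Psi_l(a)\|_p\lesssim\begin{cases}R\omega^{\beta_{\rm full}(p)},&l=1,\\ R\omega^{\beta_{\rm frozen}(p)},&l\ge2.\end{cases}$$

*Proof*: Sort $a$ in decreasing order and split its positions into dyadic blocks $[k,2k)$. Entries in such a block are at most $\delta=A/\sqrt k\ge\eta$. The block contributes at most $\delta F$, where

$$F=\sum_{i\in S}\mathbf 1\{|z_{l,i}|\le\delta\},\qquad\#S\le k.$$

There are $O(\lambda)$ values of $k$, so it suffices to bound $\delta F$ for each one, uniformly in $S$. If $\delta>1$, then $m^{-1/2}\delta F\le m^{-1/2}A^2\lesssim R\omega$. For $\delta\le1$ we use three estimates, noting that $\sqrt k\le k\delta$.

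First, *Lemma 3* and *Proposition 3*(i) give $\|F\|_d\lesssim k\delta(m/k)^{1/d}$. Since $F\le k$,

$$\|\delta F\|_{d+2}^{d+2}\le\delta^{d+2}k^2\|F\|_d^d\lesssim m(k\delta^2)^{d+1}=mA^{2d+2}.$$

Thus $m^{-1/2}\|\delta F\|_{d+2}\lesssim R\omega^{d/(d+2)}$.

Second, *Lemma 1*(b) gives $F\le\min(k,Cm\delta)\le Ck^{2/3}(m\delta)^{1/3}$ at typical inputs. There, $m^{-1/2}\delta F\lesssim R\omega^{1/3}$.

Third, for $l\ge2$, *Lemma 3* and *Proposition 3*(ii) give $\|F\|_{p_0}\lesssim k\delta$. Thus $m^{-1/2}\|\delta F\|_{p_0}\lesssim R\omega$.

The exponents $1$, $d/(d+2)$ and $1/3$ are now established at $p=p_0$ (for $l\ge2$), at $p=d+2$, and at $p=\infty$ on typical inputs. Hölder's inequality interpolates them linearly in $1/p$, and monotonicity of the norms covers smaller $p$. The result is exactly (1). ∎

### B. Lower Bounds

Fix $x_0\in\mathbb S$. All caps below are centered at $x_0$.

*Proposition 5*: In both the full and frozen cases, w.o.p. $\mathcal L_p\gtrsim R\omega^{\beta_{\rm frozen}(p)}$. Perturbations of the last hidden layer suffice.

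*Proof*: Write $h=h_{H-1}$ and $v=h(x_0)/|h(x_0)|$. On a cap of constant radius, $v\cdot h(x)\ge c_1$. For $S\subset\{i:b_i=1\}$, let $\Delta$ add $tv$ to the rows $W_{H,i}$ with $i\in S$. Then $|\Delta|=t\sqrt{\#S}$. Since $\sigma(z+y)+\sigma(z-y)-2\sigma(z)=(|y|-|z|)_+$, on this cap

$$f^\Delta+f^{-\Delta}-2f\ge m^{-1/2}\sum_{i\in S}(c_1t-|z_{H,i}|)_+.\tag{11}$$

If $|\Delta|\le R$, the left side has $L^p$ norm at most $2\mathcal L_p$.

**A spread perturbation.** Take $t=\omega$ and $S=\{i:b_i=1\}$. By Chernoff's bound, at a typical input at least $cm\omega$ of these neurons have $|z_{H,i}|\le c_1\omega/2$. Hence $\mathcal L_p\ge cR\omega$.

**Two concentrated perturbations.** Take either

$$(\delta,\rho)=(\omega^{2/3},\ \omega^{2/3})\qquad\text{or}\qquad(\delta,\rho)=(\omega^{6/(d+8)},\ \lambda^{-2}\omega^{4/(d+8)}).$$

Both pairs satisfy

$$m^{-1/2}\le\delta\le\rho,\qquad\lambda^3\rho^{3/2}\le\delta,\qquad m\delta(\delta/\rho)^{d-1}\ge R^2/\delta^2.$$

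Define linear maps by $\Lambda_0=I$ and $\Lambda_l=m^{-1/2}D_l(x_0)W_l\Lambda_{l-1}$. Their norms are at most $C$, and

$$h_l(x)-\Lambda_lx=m^{-1/2}\big(D_l(x)-D_l(x_0)\big)z_l(x)+m^{-1/2}D_l(x_0)W_l\big(h_{l-1}(x)-\Lambda_{l-1}x\big).$$

Let $x$ be typical with $|x-x_0|\le\rho$. By *Lemma 1*(d), the first term has length at most $C(\lambda\rho)^{3/2}$. By induction, so does $h(x)-\Lambda x$, where $\Lambda=\Lambda_{H-1}$. Since $W_H$ is independent of this vector, at typical inputs in the cap

$$|z_{H,i}(x)-W_{H,i}\cdot\Lambda x|\le C\lambda^{5/2}\rho^{3/2}\le\delta\qquad\text{for all }i.$$

Complete $x_0$ to an orthonormal basis with $v_1,\dots,v_{d-1}$. Call $i$ *eligible* if

$$b_i=1,\qquad|W_{H,i}\cdot\Lambda x_0|\le\delta,\qquad|W_{H,i}\cdot\Lambda v_j|\le\delta/\rho\quad\text{for all }j.$$

Šidák's inequality [19] states that a centered Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities. Given the earlier layers, indices are therefore eligible independently with probability at least $c\delta(\delta/\rho)^{d-1}$. W.o.p. at least $cR^2/\delta^2$ are eligible. Each has $|z_{H,i}|\le(d+1)\delta$ at typical inputs in the cap.

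Take $t=(d+2)\delta/c_1$. Let $S$ consist of $\lfloor c_2R^2/\delta^2\rfloor$ eligible indices, with $c_2$ small enough that $|\Delta|\le R$. Each summand in (11) is then at least $\delta$ at these inputs, so

$$\mathcal L_p\ge cR\omega\,\delta^{-1}\rho^{(d-1)/p}.$$

The two choices of $(\delta,\rho)$ give the remaining two branches of $\beta_{\rm frozen}$. ∎

To reach $\beta_{\rm full}$ we use short rows of $W_1$. For the rest of this subsection, put

$$\delta=\omega^{2/(d+2)},\qquad\rho=\lambda^{-6},\qquad S_0=\{i:|W_{1,i}-\delta x_0|\le\delta/4\}.$$

W.o.p. $\#S_0\ge cm\delta^d=cR^2/\delta^2$. We must show that the later layers do not cancel the effect of these rows.

*Lemma 6*: W.o.p. there is $S\subset S_0$ with $\#S\ge cR^2/\delta^2$ such that $u_{1,i}(x)\ge c$ for all $i\in S$ and all typical $x$ with $|x-x_0|\le\rho$.

*Proof*: For $H=1$, take the indices with $b_i=1$. Let $H\ge2$ and $y_l=D_lu_l$, so that $u_l=m^{-1/2}W_{l+1}^{\rm T}y_{l+1}$.

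**A projection bound.** Fix $x$ in the cap, and let $P$ project onto the span of $h_1(x)$ and $h_1(x_0)$. The rows with $|W_{1,j}-x_0|\le1/4$ are active throughout the cap, as are those in $S_0$. On all these coordinates, $v=\alpha h_1(x)+\alpha'h_1(x_0)$ has entries $m^{-1/2}W_{1,j}\cdot\xi$, where $\xi=\alpha x+\alpha'x_0$.

The former rows satisfy $m^{-1}\sum_jW_{1,j}W_{1,j}^{\rm T}\succeq cI$ w.o.p., by Hoeffding's inequality. Hence $|v|\ge c|\xi|$, while $|v_i|\le2\delta|\xi|/\sqrt m$ for $i\in S_0$. For the coordinate vectors $e_i$, this gives

$$|Pe_i|\le C\delta/\sqrt m\qquad(i\in S_0).\tag{12}$$

**The value at $x_0$.** Let $P_l$ project onto $h_l(x_0)$. The vector $y_{l+1}(x_0)$ depends on $W_{l+1}$ only through $W_{l+1}P_l$. At $x_0$ we may therefore write

$$(I-P_l)u_l=m^{-1/2}|y_{l+1}|\,(I-P_l)g,$$

with $g$ standard Gaussian and independent of $W_1,\dots,W_l$.

Since $D_lh_l=h_l$, the matrix $D_l-P_l$ is a projection, and w.o.p. its rank is at least $m/3$. Thus w.o.p.

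$$|y_l|\ge m^{-1/2}|y_{l+1}|\,|(D_l-P_l)g|\ge c|y_{l+1}|.$$

Also $|y_H|\ge c\sqrt m$, so $c\sqrt m\le|y_2|\le C\sqrt m$. For $l=1$ and $i\in S_0$, (12) gives $u_{1,i}(x_0)=m^{-1/2}|y_2|g_i+O(\delta)$. Hence w.o.p. $u_{1,i}(x_0)\ge c$ on a constant fraction $S$ of $S_0$.

**Variation over the cap.** Put $y_l'=y_l(x)-y_l(x_0)$ and $y_{H+1}'=0$. *Lemma 1*(a) and (d) give $|y_l'|\le3|y_{l+1}'|+C\lambda\sqrt{\lambda\rho m}$. So $|y_2'|\le C\lambda^{3/2}\sqrt{\rho m}$. Now

$$u_{1,i}(x)-u_{1,i}(x_0)=m^{-1/2}\big(W_2Pe_i+W_2(I-P)e_i\big)\cdot y_2'.$$

By (12), $|W_2Pe_i|\le C$ for $i\in S_0$. Given $W_1$, the matrix $W_2(I-P)$ is independent of $y_2'$, so the second term is conditionally centered Gaussian. W.o.p. the difference is at most $C\lambda^{5/2}\sqrt\rho=C\lambda^{-1/2}$ in absolute value, for all $i\in S_0$. ∎

*Proposition 6*: In the full case, $\mathcal L_1\gtrsim R\omega^{d/(d+2)}$ with probability at least $1-2m^{-2}$.

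*Proof*: Take $\lfloor cR^2/\delta^2\rfloor$ indices from *Lemma 6* and call this set $S$. Let $\Delta$ replace $W_{1,i}$ by $-W_{1,i}$ for $i\in S$. For small $c$ we have $|\Delta|\le R$.

Apply (5) to the pair $(t\Delta,\Delta)$. Since $\omega\le\delta^2$, we have $m^{-1/2}\omega N_1\le m^{-1/2}\omega\,\#S\le R\omega$. *Proposition 4* at $p=1$ bounds the terms from layers $l\ge2$ by $R\omega$, up to logarithms. The vector $\int_0^1s_1\,dt$ has entries $|z_{1,i}|$ on $S$ and zero elsewhere. By (3),

$$\Big\|f^\Delta-f-\dot f[\Delta]-m^{-1/2}\sum_{i\in S}u_{1,i}|z_{1,i}|\Big\|_1\lesssim R\omega.$$

At typical inputs in the cap, $u_{1,i}\ge c$ and $|z_{1,i}|\ge\delta/2$. The subtracted sum therefore has $L^1$ norm at least $cR\omega\,\delta^{-1}\rho^{d-1}$. This dominates the right side because $\delta\le m^{-c}$. Finally, $\omega/\delta=\omega^{d/(d+2)}$. ∎

The main result now follows.

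*Theorem 1 (Sharp Linearization Rate)*: Let *Assumptions 1* and *2* hold. Let $\beta$ be $\beta_{\rm full}$ in the full case and $\beta_{\rm frozen}$ in the frozen case. With probability at least $1-1/m$,

$$(\log m)^{-C}R\Big(\frac R{\sqrt m}\Big)^{\beta(p)}\le\mathcal L_p\le\mathcal D_p\le(\log m)^CR\Big(\frac R{\sqrt m}\Big)^{\beta(p)}.$$

*Proof*: The middle inequality is *Proposition 1*. The upper bound follows from *Propositions 2* and *4*, using $|u_1|_\infty\le C\lambda$ and $\beta_{\rm full}\le\beta_{\rm frozen}\le1$. In the frozen case, $s_1=0$ and $N_1=0$, so the first layer contributes nothing.

*Proposition 5* gives the lower bound in the frozen case. It also covers the full case for $p\ge d+2$, where the two exponents agree. For $p<d+2$, use *Proposition 6* and $\mathcal L_p\ge\mathcal L_1$. ∎

For fixed $R$ and $p=2$, *Theorem 1* settles when the bound $m^{-H/4}$ holds up to logarithms:

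- For $H=1$, it holds and can be improved.
- For $H=2$, it fails in the full case. In the frozen case it holds exactly when $d\ge4$.
- For $H\ge3$, it fails in both cases.

The last conclusion also applies to the fixed-gate surrogate of [1], which coincides with the linearization when only the last hidden layer moves.

### C. Convergence of Temporal-Difference Learning

Fix a policy whose state-action chain on $\mathbb S$ has kernel $\mathcal P$ and stationary distribution $\mu\le\kappa\nu$. Let $Q$ be the value function of a reward or constraint cost bounded in absolute value by $1$, with discount $\gamma\in[0,1)$. Given independent stationary transitions $(x_t,r_t,x_t')$, projected TD starts at $\Delta^{(0)}=0$ and takes $K$ steps

$$\Delta^{(t+1)}=\operatorname{Proj}_B\big(\Delta^{(t)}-K^{-1/2}g_t\big),\qquad g_t=\big(f_t(x_t)-r_t-\gamma f_t(x_t')\big)\nabla f_t(x_t),$$

where $f_t=f^{\Delta^{(t)}}$. Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $\varepsilon_{\rm app}=\min_{\Delta\in B}\|f^\Delta-Q\|_\mu$.

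*Theorem 2 (Policy Evaluation)*: Take the assumptions of *Theorem 1* with $p\ge2$. With probability at least $1-2/m$ over the initialization, all such chains and all $K\ge1$ satisfy

$$\frac1K\sum_{t=0}^{K-1}\mathbb E\|f_t-Q\|_\mu^2\lesssim\frac{R^2}{(1-\gamma)\sqrt K}+\frac{\varepsilon_{\rm app}^2+\kappa^{2/p}R^2\omega^{2\beta(p)}}{(1-\gamma)^2}.$$

*Proof*: The function $f$ is $C\sqrt m$-Lipschitz. Applying *Lemma 1*(a) on a $1/m$-net gives $\sup|f|\le C\lambda$ w.o.p. Hence $|g_t|\le C\lambda R$ by (4).

Let $\Delta^*$ attain $\varepsilon_{\rm app}$. Nonexpansiveness of the projection and telescoping give

$$\frac1K\sum_t\mathbb E\big[g_t\cdot(\Delta^{(t)}-\Delta^*)\big]\lesssim\frac{R^2}{\sqrt K}.$$

Put $e=f_t-Q$ and write $\nabla f_t\cdot(\Delta^{(t)}-\Delta^*)=e+\xi$. Using the definitions of $\mathcal D_p$ and $\mathcal L_p$ twice each gives $\|\xi\|_\mu\le\varepsilon_{\rm app}+4\kappa^{1/p}\mathcal D_p$.

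By the Bellman equation, the conditional mean of $g_t\cdot(\Delta^{(t)}-\Delta^*)$ is $\langle e-\gamma\mathcal Pe,e+\xi\rangle_\mu$. Since $\mathcal P$ contracts $L^2(\mu)$, this is at least

$$(1-\gamma)\|e\|_\mu^2-2\|e\|_\mu\|\xi\|_\mu\ge\frac{1-\gamma}2\|e\|_\mu^2-\frac2{1-\gamma}\|\xi\|_\mu^2.$$

Average over $t$ and apply *Theorem 1*. ∎

For fixed $R$ and $\gamma$, the choice $p=d+2$ gives the width term $\kappa^{2/(d+2)}m^{-d/(d+2)}$. In the frozen case with $d\ge4$, the choice $p=p_0$ gives $\kappa^{3/(d-1)}/m$.

## VI. Numerical Example

Table II evaluates the exponents for $p=2$ and fixed $R$. The last row is motivated by the 16 state coordinates of the quadrotor in [1].

**Table II.** Root-mean-square linearization error, omitting logarithms.

| $d$ | Full, any fixed $H\ge1$ | Frozen, any fixed $H\ge2$ |
|---|---|---|
| 3 | $m^{-3/10}$ | $m^{-9/22}$ |
| 4 | $m^{-1/3}$ | $m^{-1/2}$ |
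| 16 | $m^{-4/9}$ | $m^{-1/2}$ |

Take $d=16$ and fixed $\kappa,\gamma$. The width term in *Theorem 2* falls below $\xi^2$ at a width of order $\xi^{-9/4}$, or $\xi^{-2}$ with the first layer frozen, up to logarithms. Width terms $m^{-1/4}$ and $m^{-1/6}$ would require $\xi^{-8}$ and $\xi^{-12}$. These comparisons are asymptotic and give no numerical certificate at the width $m=32$ used in the experiments of [1].

## VII. Conclusion

For Gaussian-initialized ReLU critics of fixed depth, with uniform inputs in fixed dimension $d\ge3$, we determined the worst-case linearization error and Jacobian drift in every finite $L^p$ norm, up to logarithms. Short first-layer weight vectors set the mean-square rate. Freezing that layer removes the obstruction and, for $d\ge4$, recovers the rate known for smooth activations. Additional depth does not change the exponent.

The lower bounds concern the worst weights in a ball, which is the estimate used in [1]. They do not show that TD visits those weights. *Theorem 2* treats scalar TD rather than the distributional update of [1], and our constants depend on $d$ and $H$. Extending the rates to growing dimension and depth remains open.
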